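\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\newcommand{\dy}{\,\mathrm dy}
\newcommand{\ds}{\,\mathrm ds}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\title{\LARGE\bf Opinion dynamics on signed graphs:\\ A short proof of the graphon approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prisant, Garin and Frasca showed that the repelling and opposing opinion dynamics on signed graphs are approximated, over bounded time intervals, by dynamics on a limiting graphon. We give a short, self-contained proof that handles both models at once. Their $L^2$ error estimate, with a misprinted square removed, follows from variation of constants, and the opposing model gets a better exponent. Their almost sure convergence theorem for sampled graphs follows from a scalar law of large numbers and bounded convergence, with no estimate on the norm of a random matrix. For this theorem we need the graphon and the initial condition only to be bounded and almost everywhere continuous.
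\end{abstract}

\section{Introduction}

Signed graphs describe societies in which some individuals trust each other and others do not. There are two standard linear rules for the evolution of opinions on such graphs, the \emph{repelling} rule and the \emph{opposing} rule~\cite{shi,altafini}. When the population is large, one would like to replace the graph by a graphon and to control the resulting error.

Prisant, Garin and Frasca~\cite{pgf} justified this replacement. Their main estimate~\cite[Thm.~2]{pgf} bounds the $L^2$ error on a bounded time interval by the initial error and by operator-norm distances between the graph and the graphon. From it they deduce almost sure convergence on graphs sampled from a piece-wise Lipschitz graphon, for bounded and almost everywhere continuous initial opinions~\cite[Thm.~3]{pgf}.

In this paper we prove both results from one inequality: the error is controlled by the \emph{residual} obtained by inserting the graphon solution into the graph equation. A one-line bound on the residual gives the error estimate (Theorem~\ref{thm:bound}). We prove it without the square printed on its left-hand side in~\cite{pgf}, which is a misprint (Remark~\ref{rem:square}). For a sampled graph, the random part of the residual at one point and one time is a sum of independent scalars. The residual is also bounded and enters only through an integral, so pointwise convergence is enough. This gives the convergence theorem, with ``piece-wise Lipschitz'' relaxed to ``almost everywhere continuous'' (Theorem~\ref{thm:sampled}).

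\paragraph*{Related work}
The proof in~\cite{pgf} adapts Medvedev's~\cite{med1}. It uses a fixed-point construction of solutions, an energy estimate for each model, a regularization of the norm, and Gr\"onwall's lemma. For sampled graphs it imports from~\cite{avella} concentration results for order statistics and for the operator norm. The later version~\cite{pgf2} allows sparse graphs and less regular graphons, including almost everywhere continuous ones. It keeps the same deterministic argument and still relies on spectral-norm concentration. None of these steps is needed below. The only concentration result behind our two theorems is Hoeffding's scalar inequality.

The tools we use are classical, and our contribution is the shorter route. Variation of constants is the textbook way to compare two semigroups~\cite{pazy}, and operator exponentials are used for graphon systems in~\cite{gao}. For nonnegative kernels, Zhang, Scott and Du~\cite{zsd} construct solutions by the exponential and write the error equation used in Lemma~\ref{lem:residual}, which they then treat by an energy method. Estimating random row sums along a deterministic trajectory is an idea found in Medvedev's work~\cite{med2,med3}; see also~\cite{kim}. His almost sure result~\cite{med3} covers nonlinear couplings and permits signs, with edge probabilities given by cell averages. It passes through an averaged system, concentration of quadratic forms and a Galerkin scheme. Here Fubini's theorem and bounded convergence suffice, and no intermediate system is solved. The continuity argument in Proposition~\ref{prop:latent} is that of~\cite[Lemma~2.5]{bclsv}, also used in~\cite{pgf,pgf2}.

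\paragraph*{Outline}
Section~\ref{sec:models} writes the two models as one linear equation and solves it. Section~\ref{sec:bound} proves the error estimate, Section~\ref{sec:sampled} treats sampled graphs, and Section~\ref{sec:end} concludes.

\section{The dynamics on graphs and graphons}\label{sec:models}

The setting is that of~\cite{pgf}. To treat both models together, we fix
\[
\sigma(w)=w\ \text{ (repelling)}\quad\text{or}\quad\sigma(w)=|w|\ \text{ (opposing)}.
\]

\subsection{Dynamics on signed graphs}
A signed graph on $n$ nodes is a symmetric matrix $A=A^{(n)}$ with entries in $\{-1,0,1\}$. The opinions $v_i(t)\in\R$ obey
\begin{equation}\label{eq:graph}
\dot v_i=\frac1n\sum_{j=1}^n\big(A_{ij}v_j-\sigma(A_{ij})v_i\big).
\end{equation}

\subsection{Graphs as graphons}
Let $I=[0,1]$. A \emph{kernel} is a bounded, symmetric, measurable function on $I^2$, and a \emph{graphon} is a kernel with values in $[-1,1]$. For a kernel $W$, put $T_Wf(x)=\int_IW(x,y)f(y)\dy$. We write $\op{\cdot}$ for the operator norm on $L^2(I)$ and $\one$ for the constant function $1$.

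Let $I_i=(\frac{i-1}n,\frac in]$. The graph is represented by the graphon $W_n$ equal to $A_{ij}$ on $I_i\times I_j$. A solution of~\eqref{eq:graph} is represented by the step function $u_n(t)$ equal to $v_i(t)$ on $I_i$, and we set $g_n=u_n(0)$.

\subsection{Sampling}
\begin{defi}[Sampled graph and opinions]\label{def:sample}
The latent variables $X=(X_1,\dots,X_n)$ are either \emph{deterministic}, $X_i=i/n$, or \emph{stochastic}, namely independent uniform points of $I$ arranged in increasing order. Given $X$ and a graphon $W$, draw independent Bernoulli variables $\eta_{ij}$, $i<j$, with means $|W(X_i,X_j)|$, and set
\[
A_{ij}=A_{ji}=\operatorname{sign}(W(X_i,X_j))\,\eta_{ij},\qquad A_{ii}=0.
\]
Given $g:I\to\R$, the initial opinions are $v_i(0)=g(X_i)$.
\end{defi}

The samples for different $n$ live on one probability space and may depend on each other in any way.

\subsection{Dynamics on signed graphons}
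For a kernel $W$, define
\begin{equation}\label{eq:M}
M_Wf=T_Wf-f\cdot T_{\sigma(W)}\one .
\end{equation}
Writing $u(t)=u(\cdot,t)$, the graphon dynamics is
\begin{equation}\label{eq:graphon}
\dot u=M_Wu,\qquad u(0)=g\in L^\infty(I).
\end{equation}
The pointwise bound
\begin{equation}\label{eq:point}
|M_Wf(x)|\le\|W\|_\infty\big(\|f\|_1+|f(x)|\big)
\end{equation}
shows that $M_W$ has norm at most $2\|W\|_\infty$ on both $L^\infty$ and $L^2$. Hence the power series $u(t)=e^{tM_W}g$ solves~\eqref{eq:graphon} in $C^1(\R^+;L^\infty)$. It is the only solution, because $e^{-tM_W}u(t)$ has zero derivative for any solution $u$. This already proves~\cite[Thm.~1]{pgf}.

On step functions, $M_{W_n}$ acts as the right-hand side of~\eqref{eq:graph}, since each $I_j$ has length $1/n$. Thus $\dot u_n=M_{W_n}u_n$.

\section{The error between solutions}\label{sec:bound}

Fix $T>0$, and let $u$ solve~\eqref{eq:graphon} for a graphon $W$. Put $C_u=\max_{t\in[0,T]}\|u(t)\|_\infty$. By continuity in $t$, this is also the essential supremum of $|u|$ on $I\times[0,T]$.

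\begin{lem}[The residual controls the error]\label{lem:residual}
Let $r_n(s)=(M_{W_n}-M_W)u(s)$. For all $t\ge0$,
\begin{multline*}
\|u_n(t)-u(t)\|_2\le e^{2t}\|g_n-g\|_2\\
+\int_0^te^{2(t-s)}\|r_n(s)\|_2\ds .
\end{multline*}
\end{lem}
\begin{proof}
The error $\xi=u_n-u$ satisfies $\dot\xi=M_{W_n}\xi+r_n$, so
\[
\xi(t)=e^{tM_{W_n}}\xi(0)+\int_0^te^{(t-s)M_{W_n}}r_n(s)\ds .
\]
Take $L^2$ norms and use $\op{M_{W_n}}\le2$.
\end{proof}

For two kernels $V$ and $W$, put
\[
\delta(V,W)=\tfrac12\big(\op{T_{V-W}}+\op{T_{\sigma(V)-\sigma(W)}}\big).
\]
By~\eqref{eq:M}, $(M_V-M_W)f=T_{V-W}f-f\cdot T_{\sigma(V)-\sigma(W)}\one$. Since $\|f\|_2\le\|f\|_\infty$ and $\|\one\|_2=1$, we get
\begin{equation}\label{eq:diff}
\|(M_V-M_W)f\|_2\le2\,\delta(V,W)\,\|f\|_\infty .
\end{equation}

\begin{thm}[Error estimate]\label{thm:bound}
Take any graphon $W$, any $g\in L^\infty(I)$, and any signed graph with any initial opinions. In both models, for all $t\in[0,T]$,
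\begin{equation}\label{eq:main}
\|u_n(t)-u(t)\|_2\le\big(\|g_n-g\|_2+C_u\,\delta(W_n,W)\big)e^{2t}.
\end{equation}
In the repelling model, $\delta(W_n,W)=\op{T_{W_n}-T_W}$. In the opposing model, with $W^\pm=\max(\pm W,0)$,
\[
\delta(W_n,W)\le\op{T_{W_n^+}-T_{W^+}}+\op{T_{W_n^-}-T_{W^-}} .
\]
\end{thm}
\begin{proof}
By~\eqref{eq:diff}, $\|r_n(s)\|_2\le2C_u\,\delta(W_n,W)$. Insert this in Lemma~\ref{lem:residual} and use $\int_0^t2e^{2(t-s)}\ds\le e^{2t}$ to obtain~\eqref{eq:main}. The repelling formula is the definition of $\delta$. The opposing one is the triangle inequality, because $V=V^+-V^-$ and $|V|=V^++V^-$ for every kernel $V$.
\end{proof}

\begin{rem}[The statement in~\cite{pgf}]\label{rem:square}
The right-hand sides in~\cite[Thm.~2]{pgf} are those above, with $e^{2t}$ enlarged to $e^{2T}$ for the repelling model and to $e^{4T}$ for the opposing model. The left-hand side is printed there as $\|u_n(t)-u(t)\|_2^2$. With the square the statement is false: $W=W_n=0$, $g_n=0$ and $g=c\one$ would give $c^2\le ce^{4T}$ for every $c>0$. The proof in~\cite{pgf} arrives at the unsquared inequalities, and Theorem~\ref{thm:bound} contains them in full. It also implies the printed ones whenever the error is at most $1$.
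\end{rem}

\section{Convergence on sampled graphs}\label{sec:sampled}

For sampled graphs we return to Lemma~\ref{lem:residual}, which involves the random operator $M_{W_n}$ in the residual only through its action on the deterministic function $u$. We use the following law of large numbers twice.

\begin{lem}[Scalar strong law]\label{lem:lln}
Fix $c>0$. For each $n$, let $S_n$ be a sum of $n$ random variables with values in $[-c/n,c/n]$ that are independent conditionally on a sigma-field $\mathcal F_n$. Then $S_n-\E[S_n\mid\mathcal F_n]\to0$ almost surely.
\end{lem}
\begin{proof}
For $a>0$, Hoeffding's inequality~\cite[Thm.~2]{hoeffding}, applied conditionally and then averaged, gives
\[
\Pr\big(|S_n-\E[S_n\mid\mathcal F_n]|\ge a\big)\le2e^{-na^2/(2c^2)} .
\]
This is summable in $n$, so the Borel--Cantelli lemma applies.
\end{proof}

Let $\bar W_n=\E[W_n\mid X]$. This graphon equals $W(X_i,X_j)$ on $I_i\times I_j$ for $i\ne j$, and $0$ on $I_i\times I_i$. Given $X$, each $A_{ij}$ has only one possible nonzero value, so in both models
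\begin{equation}\label{eq:mean}
\E[\sigma(W_n)\mid X]=\sigma(\bar W_n).
\end{equation}

\begin{prop}[Convergence of the sampled data]\label{prop:latent}
Let the graphon $W$ and the bounded function $g$ be continuous at almost every point. Then $\|g_n-g\|_2\to0$ and $\|\bar W_n-W\|_2\to0$ almost surely.
\end{prop}
\begin{proof}
We claim that, almost surely, $X_{\lceil nx\rceil}\to x$ for all $x\in(0,1)$. This is clear for deterministic latent variables. For stochastic ones, let $F_n(q)$ be the fraction of the $n$ uniform points that lie in $[0,q]$. By Lemma~\ref{lem:lln} with trivial $\mathcal F_n$, almost surely $F_n(q)\to q$ for all rational $q\in I$. Since
\[
X_{\lceil nx\rceil}\le q\iff F_n(q)\ge x,
\]
for any rationals $q<x<q'$ in $I$ we eventually have $q<X_{\lceil nx\rceil}\le q'$. This proves the claim.

It follows that $g_n\to g$ at every interior continuity point of $g$, and that $\bar W_n\to W$ at every interior continuity point of $W$ off the diagonal. Bounded convergence gives both limits.
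\end{proof}

\begin{thm}[Almost sure convergence]\label{thm:sampled}
Let the graphon $W$ and the bounded function $g$ be continuous at almost every point. Sample as in Definition~\ref{def:sample}, with either kind of latent variables. In both models, for every $T>0$,
\[
\max_{t\in[0,T]}\|u_n(t)-u(t)\|_2\to0\quad\text{almost surely.}
\]
\end{thm}
\begin{proof}
Split the residual as $r_n=z_n+(M_{\bar W_n}-M_W)u$, where $z_n=(M_{W_n}-M_{\bar W_n})u$. Since $\op{T_V}\le\|V\|_2$ and $\sigma$ is $1$-Lipschitz, $\delta(\bar W_n,W)\le\|\bar W_n-W\|_2$. By Lemma~\ref{lem:residual} and~\eqref{eq:diff}, the maximum in the statement is at most $e^{2T}$ times
\[
\|g_n-g\|_2+2TC_u\|\bar W_n-W\|_2+\int_0^T\|z_n(s)\|_2\ds .
\]
The first two terms tend to zero almost surely by Proposition~\ref{prop:latent}.

For the third, take a jointly measurable version of $u$ with $|u|\le C_u$ on $I\times[0,T]$ (sum the exponential series and truncate). Fix $x\in(0,1]$ and $s\in[0,T]$, and let $i=\lceil nx\rceil$. The value of $M_{W_n}u(s)$ at $x$ is
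\begin{equation}\label{eq:row}
\sum_{j=1}^n\Big(A_{ij}\int_{I_j}u(y,s)\dy-\frac{\sigma(A_{ij})}n\,u(x,s)\Big).
\end{equation}
The terms are bounded by $2C_u/n$. They are independent given $X$, because they involve distinct entries of one row of $A$. By~\eqref{eq:mean}, the conditional mean of the sum is the value of $M_{\bar W_n}u(s)$ at $x$. Lemma~\ref{lem:lln} therefore gives $z_n(x,s)\to0$ almost surely.

By Fubini's theorem, almost surely $z_n(x,s)\to0$ for almost all $(x,s)$. Moreover $|z_n|\le4C_u$ by~\eqref{eq:point}. Bounded convergence, first in $x$ and then in $s$, shows that the third term tends to zero almost surely.
\end{proof}

A piece-wise Lipschitz graphon is continuous outside finitely many horizontal and vertical lines. Hence Theorem~\ref{thm:sampled} contains~\cite[Thm.~3]{pgf}, and all three theorems of that paper are now proved.

\begin{rem}[Sparse graphs]\label{rem:sparse}
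The sparse sampling of~\cite{pgf2} needs no matrix concentration either. Multiply the edge probabilities by $\eps_n\in(0,1]$ and replace $1/n$ in~\eqref{eq:graph} by $1/d_n$, where $d_n=n\eps_n$. If $d_n/\log n\to\infty$, then Theorem~\ref{thm:sampled} holds under the same assumptions on $W$ and $g$.

To see this, replace $W_n$ by $K_n=W_n/\eps_n$, which leaves $\bar W_n$ and~\eqref{eq:mean} unchanged. We use Bernstein's inequality~\cite[Ch.~2]{blm}: a sum $S$ of independent centered terms bounded by $b$, with variance at most $\nu$, satisfies
\[
\Pr(|S|\ge a)\le2\exp\big(-a^2/(2\nu+2ab/3)\big).
\]
Conditionally on $X$, it applies to $z_n(x,s)$ with $b=2C_u/d_n$ and $\nu=4C_u^2/d_n$. The tails are summable, so again $z_n(x,s)\to0$ almost surely.

Each normalized degree $d_n^{-1}\sum_j|A_{ij}|$ has conditional mean at most $1$. Taking $b=\nu=1/d_n$ and $a=1$, the probability that some normalized degree exceeds $2$ is at most $2ne^{-3d_n/8}$, which is summable. So almost surely $T_{|K_n|}\one\le2$ for all large $n$. Then $|z_n|\le6C_u$, and Cauchy--Schwarz gives $(T_{K_n}f)^2\le2\,T_{|K_n|}(f^2)$. Integrating and using symmetry, we get $\op{T_{K_n}}\le2$ and $\op{M_{K_n}}\le4$. Thus Lemma~\ref{lem:residual} holds with $4$ in place of $2$ in the exponents, and the proof ends as before.
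\end{rem}

\section{Conclusion}\label{sec:end}

The repelling and opposing models are instances of one linear equation with a bounded generator, so the error between graph and graphon solutions is controlled by the initial error and a residual. Bounding the residual in norm gives the error estimate for arbitrary graphons. Examining it one point at a time gives almost sure convergence on sampled graphs, for bounded and almost everywhere continuous data. Both conclusions concern bounded time intervals, and the long-time behaviour is not addressed here.

\end{document}
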